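# Can Robust Learning Leverage the Adversary's Lack of Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

The known polynomial-time evasion and poisoning attacks based on concentration of measure draw polynomially many fresh samples from the distribution under attack. A poisoner of this kind holds far more labeled data than its victim. We determine how many samples are needed.

Let a predicate $f$ hold with probability $\mu$ under an *unknown* product distribution of dimension $n$. Given **two** samples, one of them conditioned on $f=1$, an online attacker can force $f=1$ with probability one. In expectation it changes at most $\sqrt{2n\ln(1/\mu)}+\sqrt n$ blocks and makes $O(n^2/\mu)$ queries to $f$. With the conditioned sample alone, $\Omega(n)$ changes can be necessary. That sample does suffice if the blocks are identically distributed or the attack is offline.

With $k$ ordinary samples, the optimal worst-case success probability is $1-(1-\mu)^{k+1}$. The only exception is $k=1$ for online attacks on general products, where the sample is useless. For learning, our results show that one leaked training set on which a learner happened to fail is enough to poison its next run, with no access to the data distribution or the concept.

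## 1 Introduction

Product distributions are concentrated under Hamming distance: most points are within distance $O(\sqrt n)$ of any set of constant measure. Mahloujifar, Diochnos and Mahmoody [MDM19] used this fact to show that small perturbations of a test instance (evasion) or of a training set (poisoning) can turn an occasional failure into an almost certain one.

**Does limiting the adversary's time help?** Mahloujifar and Mahmoody [MM19] showed that it does not, by finding such perturbations online and in polynomial time. They called this *computational concentration of measure*. Etesami, Mahloujifar and Mahmoody [EMM20] obtained the optimal order $O(\sqrt{n\ln(1/(\mu\delta))})$ of changes for reaching a set of measure $\mu$ with probability $1-\delta$. Beigi, Etesami, Mahmoody and Najafi [BEMN25] developed these attacks into algorithms that transport a product distribution to its conditioning on the set.

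**Does limiting the adversary's data help?** All of these algorithms call a sampler for the distribution polynomially many times. The sampler is treated in [MM19] as a mild assumption, but in poisoning each call returns an entire correctly labeled training set. Such data may be expensive, private, or signed by a trusted source. The dependence on it also looks inherent. The attack of [MM19] estimates conditional averages to accuracy about $1/\sqrt n$, and even one such estimate can require $\Omega(n)$ samples. This leads to the following question.

> *How many samples of an unknown product distribution does an adversary need in order to exploit its concentration?*

### 1.1 Our Results

A *sample* is one vector of $n$ blocks, such as one training set. A *witness* is a sample conditioned on $f=1$. It models a failure that occurred naturally and that the adversary has seen.

**Theorem 1.1 (Informal: two samples are sufficient and necessary).** *For any product distribution, a witness and one ordinary sample let an efficient online attacker force $f=1$ with $O(\sqrt{n\ln(2/\mu)})$ changes. With only a witness, $\Omega(n)$ changes can be necessary, even for an unbounded attacker and $\mu=1/2$.*

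We also determine what happens in between. With a witness and a random $p$ fraction of the second sample, the necessary budget at $\mu=1/2$ is $\sqrt{n/p}$, up to a factor $O(\log n)$.

**Theorem 1.2 (Informal: one failure can be replayed).** *A witness alone suffices if the blocks are identically distributed, as in poisoning, or if the attacker sees the whole input, as in evasion.*

**Theorem 1.3 (Informal: the value of $k$ ordinary samples).** *Suppose the attacker has $k$ ordinary samples. In the worst case it cannot succeed with probability above $1-(1-\mu)^{k+1}$, whatever its budget. For $k\ge2$, an online attacker attains this probability with $O(\sqrt{n\ln(2k)})$ changes and $O(kn^2)$ queries. For $k=1$ the same holds in the settings of Theorem 1.2, whereas general online attacks with $o(n)$ changes can guarantee only $\mu+o(1)$.*

The formal statements are Theorems 3.1–3.3.

**Other features of the attacks.** The number of samples drops from polynomial to constant, yet the attacks of Theorems 1.1 and 1.2 keep the high-probability budget of [EMM20], up to a constant factor. As in [BEMN25], their output follows the conditioned distribution exactly. They need not know $\mu$. They only replay blocks that they have received, so signing individual training examples does not stop them. We make no attempt to minimize the number of queries.

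**Further related work.** Garg et al. [GJMM20] obtained robustness from signatures by signing and encoding a whole instance, which makes its distribution far from a product. Some practical sparse attacks copy coordinates from one misclassified instance into the input [VAR22]. Corollary 3.4 gives a guarantee for an attack of this form. Replacing known distributions by a few samples is a familiar theme in prophet inequalities [AKW14, RWW20]. We know of no earlier study of it for concentration of measure.

### 1.2 Technique: Tampering inside the Cube Spanned by Two Samples

Earlier attacks judge the $i$th block by the probability that $f=1$ under a fresh random continuation. We use continuations that take each future block from one of the two samples, chosen by a fair coin. The resulting averages need not be close to the true ones, and the attacker's earlier decisions depend on the same two samples.

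We therefore do not treat these averages as estimates. We arrange for the joint law of the output prefix and the unused parts of the samples to be known *exactly* at all times. Each step makes two moves.

1. Choose one of the two stored blocks at position $i$, with probability proportional to its average.
2. Try to replace it by the honest block, using the Metropolis acceptance rule. Tampering occurs only on rejection.

The block that loses in the first move turns out to be distributed exactly like a fresh honest block. So the two moves compare identically distributed pairs. If the second move rejects with probability $\Delta$, the first raises the logarithm of the current average by at least $\Delta^2/2$ in expectation. That logarithm can rise by only $\ln(1/\mu)$ in total, which bounds the budget.

The discarded blocks are also exact fresh samples. When the blocks are identically distributed, the attacker can recycle them and build its own second sample.

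Several ingredients come from earlier work. Pools of candidates at each position, one of them the current value, appear in Neal's sampler [Nea03]. A similar two-column array is used by Steinke and Zakynthinou [SZ20]. The logarithmic potential is used in [EMM20], and combining Pinsker's inequality with Cauchy–Schwarz is Marton's argument [Mar86]. Our tail bound follows the method of bounding a tilted Markov operator, as in [Gil98].

## 2 Preliminaries

**General notation.** Throughout, $D=D_1\times\dots\times D_n$ is a product distribution with finite support, $f$ is a Boolean function, and $\mu=\mathbb E_D f$. For $\mu>0$, let $D_f$ be $D$ conditioned on $f=1$, and put
$$B(n,\mu)=\sqrt{2n\ln(1/\mu)}+\sqrt n .$$
We write $\mathsf{HD}$ for Hamming distance and $v_{\le i}$ for a prefix of $v$.

We will apply our main attack to subproblems whose mean $\mu'\in(0,1]$ is random and satisfies $\mathbb E[1/\mu']\le1/\mu$. The inequalities of Jensen and Markov then give
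$$\mathbb E\ln\frac1{\mu'}\le\ln\frac1\mu,\qquad \mathbb E\,B(n,\mu')\le B(n,\mu),\qquad \Pr[\mu'\le\mu\delta]\le\delta. \tag{1}$$

### 2.1 Basic Definitions for Tampering with Few Samples

**Definition 2.1 (Attackers).** An attacker has oracle access to $f$, receives an honest input $u\leftarrow D$, and outputs $v$. It has no description of $D$ and no sampler for it. It is *online* if it outputs $v_i$ before receiving $u_{i+1}$, and it may keep state between steps. An *offline* attacker receives all of $u$ at once. The *average budget* is $\mathbb E\,\mathsf{HD}(u,v)$. The attacker *succeeds* if $v\in\operatorname{Supp}(D)$ and $f(v)=1$.

The support requirement is that of [MM19]. In poisoning it forces the labels to be correct. Remark 5.1 shows that black-box attackers cannot escape our lower bounds by dropping it.

**Definition 2.2 (Samples).** Before it starts, an attacker may receive some of the following, independently of each other and of $u$:

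- a *witness* $y\leftarrow D_f$;
- an *ordinary sample* $z\leftarrow D$;
- a *$p$-partial sample*, which is an ordinary sample in which each position is revealed independently with probability $p$.

All probabilities and expectations include the choice of these samples.

## 3 Attacks from Computational Concentration with Few Samples

We first state the main technical theorem and derive its consequences. Its proof is in Section 4.

**Theorem 3.1 (Computational concentration from a witness).** *Let $\mu>0$ and $B=B(n,\mu)$. There are attackers, not depending on $D$, $f$ or $\mu$, of the following kinds.*

- **(a)** *Online, using a witness and one ordinary sample, with average budget at most $B$.*
- **(b)** *Online, using only a witness when $D_1=\dots=D_n$, with average budget at most $3B$.*
- **(c)** *Offline, using only a witness $y$, with average budget at most $2B$ and $v_i\in\{u_i,y_i\}$ for all $i$.*

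*Each of them queries and outputs only blocks that it has received, and has the following properties.*

1. **Exactness.** *The output has law $D_f$. In particular, the attack succeeds with probability one.*
2. **Efficiency.** *The expected number of queries is at most $18n^2/\mu$, with polynomial work per query.*
3. **Tail bound.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$ we have $\mathsf{HD}(u,v)=O\big(\sqrt{n\ln(2/(\mu\delta))}\big)$.*

*If the ordinary sample in (a) is replaced by a $p$-partial sample, properties 1 and 2 still hold, and the average budget is at most $\sqrt{2n\ln(1/\mu)/p}+\sqrt n$.*

**Theorem 3.2 (Attacks from ordinary samples).** *For $k\ge2$, an online attacker with $k$ ordinary samples can succeed with probability $1-(1-\mu)^{k+1}$, using average budget $O(\sqrt{n\ln(2k)})$ and at most $18kn^2$ expected queries. In settings (b) and (c) the same holds for every $k\ge1$.*

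*Proof.* Let the samples be $x^1,\dots,x^k$. If none satisfies $f$, output $u$. Otherwise launch an attack from Theorem 3.1. In settings (b) and (c), use the first satisfying sample as the witness.

In setting (a), use $(y,z)=(x^1,x^2)$ if $f(x^1)=1$. If not, let $z=x^1$ and let $y$ be the first satisfying sample. The probability of launching with a given pair is
$$D_f(y)D(z)\Big[\mu+(1-f(z))\big(1-(1-\mu)^{k-1}\big)\Big]\le\min\{2,k\mu\}\,D_f(y)D(z).$$

Thus in every setting a launched attack succeeds almost surely. Failure requires all $k$ samples and $u$ to violate $f$. The expected costs are at most $\min\{2,k\mu\}$ times those of Theorem 3.1. Finally, $\min\{2,k\mu\}\sqrt{\ln(1/\mu)}\le2\sqrt{\ln k}+1$. This is immediate for $k\mu\ge1$, and otherwise follows from $t\sqrt{\ln(1/t)}\le1$ at $t=k\mu$. ∎

The next theorem, proved in Section 5, gives the matching limits.

**Theorem 3.3 (Lower bounds).** *Each statement below holds for a fixed predicate $f$ and a finite family of product distributions, all with $\mathbb Ef=\mu$. The attacker is computationally unbounded and knows both $f$ and the family.*

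1. *Let $\mu\in(0,1)$ and $\varepsilon>0$. Every attacker with $k$ ordinary samples succeeds with probability at most $1-(1-\mu)^{k+1}+\varepsilon$ on some member. The members have identically distributed blocks.*
2. *Let $\mu\in(0,1)$ be rational. Suppose an online attacker has a single sample, either a witness or an ordinary one, and has average budget at most $b$ on every member. Then it succeeds with probability at most $\mu+b/n$ on some member.*
3. *Let $\mu=1/2$, let $n$ be large, and let $3(\ln n)^2/n\le p\le1$. Suppose an online attacker with a witness and a $p$-partial sample succeeds with probability at least $0.9$ on every member. Then its average budget is $\Omega(\sqrt{n/p}/\ln n)$ on some member.*

### 3.1 Evasion Attacks from One Misclassified Instance

**Corollary 3.4.** *Let a hypothesis $h$ have risk $\mu>0$ with respect to a concept $c$ under an unknown product distribution. Given oracles for $h,c$ and one random misclassified instance $y$, an attacker makes a random test instance misclassified with probability one. In expectation, it copies at most $2B(n,\mu)$ coordinates of $y$ into the instance and makes $O(n^2/\mu)$ queries.*

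*Proof.* Apply Theorem 3.1(c) to the predicate $h(x)\ne c(x)$. ∎

### 3.2 Poisoning Attacks without a Sampler or a Concept Oracle

**Corollary 3.5.** *Let $L$ be a deterministic learner trained on $m$ i.i.d. correctly labeled examples. The following attacks are online, use correct labels only, and need no oracle other than $L$ and its hypotheses.*

- **Chosen-instance error.** *Suppose $L$ misclassifies a given labeled instance with probability $\mu>0$. One random training set on which it does so lets an attacker raise this probability to $1$, with average budget $3B(m,\mu)$ and $O(m^2/\mu)$ expected calls to $L$.*
- **Confidence.** *Suppose $L$ achieves risk below $\varepsilon$ with probability $\rho$, and let $k\ge1$. An attacker with $km+O(\varepsilon^{-1}\ln(2k/\delta))$ ordinary labeled examples can reduce the probability of risk below $0.99\varepsilon$ to at most $\rho^{k+1}+\delta$. It uses average budget $O(\sqrt{m\ln(2k)})$ and $O(km^2)$ expected calls to $L$.*

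*Proof.* The first part is Theorem 3.1(b), with labeled examples as blocks.

For the second, set aside $O(\varepsilon^{-1}\ln(2k/\delta))$ examples as a validation set $V$. Let $f_V$ indicate that the learned hypothesis has empirical error at least $0.995\varepsilon$ on $V$. Apply Theorem 3.2 to $f_V$ in setting (b).

By exactness, given $V$, the output is distributed as the first of $k+1$ independent training sets that satisfies $f_V$, or the last of them if none does. These sets are independent of $V$. By the multiplicative Chernoff bound, except with probability $\delta$, the predicate $f_V$ accepts each of them that gives risk at least $\varepsilon$ and rejects each that gives risk below $0.99\varepsilon$. Except with probability $\rho^{k+1}$, one of them gives risk at least $\varepsilon$. ∎

## 4 Two Samples Suffice for Computational Concentration

We now prove Theorem 3.1. We implement the acceptance rule, analyze the two-sample attack, and then remove the second sample in settings (b) and (c).

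### 4.1 A Reversible Acceptance Rule from Coin Tosses

Suppose that for each block $a$ we can toss a coin with unknown heads probability $G(a)$. We need a rule that is close to the Metropolis rule and exactly reversible. Rules of this kind are known [GLR17, AVLR21]. We use a first-passage version, in the spirit of [MP05], whose positivity will help with the tail bound.

**Construction 4.1.** $\mathsf{Race}(a,u)$ repeatedly picks one of its two arguments uniformly and tosses that argument's coin. The first argument to show heads wins.

$\mathsf{Swap}(a,u)$, defined for $G(a)>0$, runs $4n$ independent races between $a$ and $u$. A walk starts at $0$, moving up when $u$ wins and down when $a$ wins. If the walk ever reaches $+1$, the procedure *accepts* and returns $(u,a)$. Otherwise it *rejects* and returns $(a,u)$.

**Lemma 4.2.** *Let $\alpha(a,u)$ be the acceptance probability. Put $W(a,u)=G(a)\alpha(a,u)$, with $W(a,u)=0$ if $G(a)=0$, and put $\gamma=1/\sqrt n$.*

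1. *The matrix $W$ is symmetric and positive semidefinite.*
2. *$\min\{1,G(u)/G(a)\}-\gamma\le\alpha(a,u)\le\min\{1,G(u)/G(a)\}$.*
3. *The expected number of tosses is at most $8n/G(a)$.*

*Proof.* A race takes $2/(G(a)+G(u))$ tosses in expectation, which gives item 3. It is won by $u$ with probability $q=G(u)/(G(a)+G(u))$. The walk first reaches $+1$ at step $2j+1$ with probability $C_jq^{j+1}(1-q)^j$, where $C_j$ is the $j$th Catalan number. Hence
$$W(a,u)=\sum_{j<2n}C_j\frac{(G(a)G(u))^{j+1}}{(G(a)+G(u))^{2j+1}}.$$
Item 1 follows from the identity $(s+t)^{-2j-1}=\frac1{(2j)!}\int_0^\infty x^{2j}e^{-sx}e^{-tx}\,dx$.

The untruncated walk reaches $+1$ with probability $\min\{1,G(u)/G(a)\}$. Truncation loses at most
$$\sum_{j\ge2n}C_j4^{-j}=2\binom{4n}{2n}4^{-2n}\le\frac2{\sqrt{2\pi n}}\le\gamma .$$
This gives item 2. ∎

### 4.2 The Attack and Its Average Budget

A *state* at time $i$ is a tuple $s_i=(v_{\le i},P_{>i})$, where each $P_j$ is an ordered pair of blocks. Let $F(s_i)$ be the average of $f$ over the $2^{n-i}$ ways to extend $v_{\le i}$ by one entry of each remaining pair. A coin of bias $F(s_i)$ costs one query.

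**Construction 4.3 (Two-sample attack).** Given a witness $y$ and a sample $z$, let $P_j$ be $(y_j,z_j)$ in uniformly random order, independently for each $j$. At step $i$, define the *context* $R_i=(v_{<i},P_{>i})$ and let $G_i(a)=F(v_{<i},a,P_{>i})$. Using the coins of $G_i$, do the following.

1. Run $\mathsf{Race}$ on $P_i$. Call the winner $a_i$ and the loser $a_i'$.
2. Set $(v_i,w_i)\leftarrow\mathsf{Swap}(a_i,u_i)$.
3. Output $v_i$, and discard $w_i$ and $a_i'$.

Let $T_i$ indicate rejection at step $i$, and let $T=\sum_iT_i$. Then $\mathsf{HD}(u,v)\le T$. The attack is well defined, because $F(s_0)>0$ and neither move selects a block with $G_i=0$.

For a state or a context, let $\Lambda$ denote its probability when all its blocks are drawn independently from the corresponding $D_j$.

**Claim 4.4 (Exact law).** *The state $s_i$ has law $\pi_i(s)=\Lambda(s)F(s)/\mu$. The discarded blocks $w_j,a_j'$ for $j\le i$ have laws $D_j$, and are independent of each other and of $s_i$.*

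*Proof.* For $\sigma\in\{0,1\}^n$, let $P^\sigma$ be the vector that takes entry $\sigma_j$ of each $P_j$. Summing over the location $\sigma$ of $y$, the initial array $P$ has probability
$$\sum_\sigma2^{-n}\Lambda(P)f(P^\sigma)/\mu=\pi_0(P).$$

Assume the claim at time $i-1$, and drop the subscript $i$. We have $F(s_{i-1})=(G(a)+G(a'))/2$, and the winner can occupy either slot of the pair. The honest block $u$ is independent of the past. Therefore
$$\Pr[R,a,a',u]=\frac{\Lambda(R)\,G(a)}{\mu}\,D_i(a)D_i(a')D_i(u). \tag{2}$$
The swap returns $(v,w)$ either by accepting on $(w,v)$ or by rejecting on $(v,w)$. Since $W(w,v)+G(v)-W(v,w)=G(v)$, we get
$$\Pr[R,v,a',w]=\frac{\Lambda(R)\,G(v)}{\mu}\,D_i(v)D_i(a')D_i(w). \tag{3}$$
The earlier discards are independent of all these variables. As $G(v)=F(s_i)$, the claim follows. ∎

Since $\pi_n=D_f$, this proves exactness. It also gives
$$\mathbb E[1/F(s_i)]\le1/\mu\qquad(0\le i\le n). \tag{4}$$
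By (2) and (3), $G_i(a_i)$ has the same law as $F(s_i)$. The expected number of queries at step $i$ is therefore at most
$$\mathbb E\big[1/F(s_{i-1})+8n/G_i(a_i)\big]\le9n/\mu .$$

**Claim 4.5 (Average budget).** $\mathbb E\,T\le B(n,\mu)$.

*Proof.* Define
$$\Delta_i(a,a')=\frac{|G_i(a)-G_i(a')|}{G_i(a)+G_i(a')}.$$
Given $s_{i-1}$, the entries of $P_i$ win with probabilities $q$ and $1-q$, where $|2q-1|=\Delta_i(a_i,a_i')$. By Pinsker's inequality,
$$\mathbb E\Big[\ln\frac{G_i(a_i)}{F(s_{i-1})}\,\Big|\,s_{i-1}\Big]=q\ln(2q)+(1-q)\ln(2-2q)\ge\tfrac12\Delta_i(a_i,a_i')^2.$$
We have $\mathbb E\ln G_i(a_i)=\mathbb E\ln F(s_i)$ and $F(s_n)=1$, so the expectations telescope. By (4) and (1),
$$\sum_i\mathbb E\,\Delta_i(a_i,a_i')^2\le2\,\mathbb E\ln\frac1{F(s_0)}\le2\ln\frac1\mu. \tag{5}$$

Next, condition on $R_i$ and the unordered pair $\{a_i,u_i\}$, whose $G_i$-values are $g\ge g'$. If $g>g'$, then by (2) the block $a_i$ has the larger value with probability $g/(g+g')$. Whether or not $g=g'$, Lemma 4.2 bounds the conditional probability of rejection by
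$$\frac g{g+g'}\Big(1-\frac{g'}g\Big)+\gamma=\Delta_i(a_i,u_i)+\gamma.$$
By (2), $\Delta_i(a_i,u_i)$ and $\Delta_i(a_i,a_i')$ have the same law. Cauchy–Schwarz and (5) now give $\mathbb E\,T\le\sqrt{2n\ln(1/\mu)}+n\gamma$. ∎

**Partial samples.** Set $z_j=y_j$ at each unrevealed position. In the definition of $\Lambda$, give the pair at position $j$ the symmetric law
$$D_j(a)\big(pD_j(a')+(1-p)\mathbf 1_{a'=a}\big).$$
The computation of $\pi_i$ is unchanged. In (2) and (3), the loser $a'$ is now fresh with probability $p$ and a copy of the winner otherwise. Inequality (5) still holds, and $\mathbb E\,\Delta_i(a_i,a_i')^2=p\,\mathbb E\,\Delta_i(a_i,u_i)^2$. This proves the last sentence of Theorem 3.1.

### 4.3 The Budget with High Probability

We return to a full second sample. The telescoping argument above holds only in expectation, so the tail bound needs a separate proof. We use the operators
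$$(U_i\psi)(s_{i-1})=\mathbb E\Big[e^{\lambda T_i}\Big(\frac{F(s_{i-1})}{F(s_i)}\Big)^{\theta}\psi(s_i)\,\Big|\,s_{i-1}\Big].$$

**Claim 4.6.** *There is an absolute constant $\theta\in(0,1/8]$ such that, for all $\lambda\in[0,1]$ and all $\psi$,*
$$\|U_i\psi\|_{L^2(\pi_{i-1})}\le\big(1+64\lambda^2/\theta+2\lambda\gamma\big)\,\|\psi\|_{L^2(\pi_i)}.$$

*Proof.* The context $R_i$ is part of both states, so it suffices to prove the inequality conditionally on it. Drop the subscript $i$ from $G$, $\Delta$ and the blocks. By (2) and (3), both $a$ and $v$ have law $\pi\propto D_iG$. Norms and inner products refer to $L^2(\pi)$, and we assume $\|\psi\|=1$. The constants in $O(\cdot)$ do not depend on $\theta\le1/8$.

Let $M\psi(a)=\mathbb E[\psi(v)\mid a]$, and let $r(a)$ be the probability of rejection given $a$. By Lemma 4.2(1), the pair $(a,v)$ is exchangeable. Moreover, $M$ is the sum of a positive semidefinite operator and multiplication by $r$, so its spectrum lies in $[0,1]$. Define
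$$d(a)=\mathop{\mathbb E}_{u\leftarrow D_i}\Delta(a,u)^2,\qquad A=\langle\psi,d\psi\rangle,$$
$$E=\langle\psi,(I-M)\psi\rangle=\tfrac12\mathbb E(\psi(a)-\psi(v))^2,\qquad S=A+E.$$
We have $d\le1$, and Lemma 4.2(2) gives $r\le2\sqrt d+\gamma$. Hence
$$\|M\psi\|^2\le1-E,\qquad\|\psi-M\psi\|^2\le E,\qquad\|r\psi\|\le2\sqrt S+\gamma. \tag{6}$$

*Step 1: tilting the swap has a second-order cost.* Let $t=G(a)/G(v)$ and $N\psi(a)=\mathbb E[(t^\theta-1)\psi(v)\mid a]$. Put $\omega=\max\{t,1/t\}^\theta-1$. Then
$$|t^\theta-1|\le\omega,\qquad0\le t^\theta+t^{-\theta}-2\le\omega^2.$$
A proposal with $x=\ln(G(a)/G(u))>0$ is accepted with probability at most $e^{-x}$, and it has $\Delta(a,u)=\tanh(x/2)$. For $j\in\{2,4\}$,
$$e^{-x}(e^{\theta x}-1)^j\le\theta^jx^je^{-x/2}\le O(\theta^j)\tanh^2(x/2).$$
Let $a^*$ be whichever of $a,v$ has the larger $G$-value, breaking ties arbitrarily. The last display, followed by exchangeability, gives
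$$\mathbb E[\omega^j\mathbf 1_{t>1}\mid a]\le O(\theta^j)\,d(a),\qquad\mathbb E[\omega^j\psi(a^*)^2]\le O(\theta^j)\,A. \tag{7}$$
Now observe that
$$|N\psi(a)|\le\mathbb E\big[\omega|\psi(a^*)|\bigm|a\big]+\mathbb E\big[\omega\mathbf 1_{t>1}|\psi(v)-\psi(a)|\bigm|a\big].$$
Symmetrizing in $a$ and $v$ also gives
$$\langle\psi,N\psi\rangle\le\tfrac12\,\mathbb E\Big[\omega^2\big(\psi(a^*)^2+|\psi(a^*)|\,|\psi(a)-\psi(v)|\big)\Big].$$
Applying Cauchy–Schwarz and (7) to these two inequalities yields
$$\|N\psi\|^2\le O(\theta^2)S,\qquad\langle\psi,N\psi\rangle\le O(\theta^2)S. \tag{8}$$

*Step 2: the race gives a first-order gain.* On rejection we have $v=a$ and $t=1$. Thus, with $\chi=(M+N)\psi$,
$$\varphi(a):=\mathbb E[e^{\lambda T_i}t^\theta\psi(v)\mid a]=\chi(a)+(e^\lambda-1)\,r(a)\psi(a).$$
Also $U_i\psi=\mathbb E[(F(s_{i-1})/G(a))^\theta\varphi(a)\mid P_i]$. Write $\Delta=\Delta(a,a')$, which is determined by $P_i$. The binomial series gives
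$$\mathbb E\Big[\Big(\frac{F(s_{i-1})}{G(a)}\Big)^{2\theta}\Big|\,P_i\Big]=\frac{(1+\Delta)^{1-2\theta}+(1-\Delta)^{1-2\theta}}2\le1-\theta(1-2\theta)\Delta^2\le1-\frac{\theta\Delta^2}2.$$
Apply Cauchy–Schwarz given $P_i$ and then average, using $(a,a')\sim\pi\times D_i$. We obtain
$$\mathbb E(U_i\psi)^2\le\|\varphi\|_*^2,\qquad\text{where }\ \|\varphi\|_*^2:=\|\varphi\|^2-\tfrac\theta2\langle\varphi,d\varphi\rangle. \tag{9}$$
Note that $\|\cdot\|_*$ is a norm and is at most $\|\cdot\|$.

*Step 3: the gain exceeds the cost.* By (6), $2\langle M\psi-\psi,N\psi\rangle\le E/2+2\|N\psi\|^2$. Together with (6) and (8), this gives
$$\|\chi\|^2\le1-E/2+O(\theta^2)S.$$
Since $\psi^2\le2\chi^2+2(\chi-\psi)^2$ and $d\le1$, we also have
$$\langle\chi,d\chi\rangle\ge A/2-\|\chi-\psi\|^2\ge A/2-2E-O(\theta^2)S.$$
For a sufficiently small absolute constant $\theta$, it follows that
$$\|\chi\|_*^2\le1-(\tfrac12-\theta)E-\tfrac\theta4A+O(\theta^2)S\le1-\tfrac\theta8S.$$
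Finally, $e^\lambda-1\le2\lambda$ and (6) imply
$$\|\varphi\|_*\le1-\tfrac\theta{16}S+4\lambda\sqrt S+2\lambda\gamma\le1+64\lambda^2/\theta+2\lambda\gamma.$$
With (9), this proves the claim. ∎

*Proof of Theorem 3.1(a).* Only the tail bound remains. Given $s_{i-1}$, the pair $(T_i,s_i)$ is independent of the earlier history. Since $F(s_n)=1$, Claim 4.6 gives
$$\mathbb E\big[e^{\lambda T}F(s_0)^\theta\big]=\mathbb E\big[(U_1\cdots U_n1)(s_0)\big]\le\exp\big(64n\lambda^2/\theta+2\lambda\sqrt n\big).$$
Let $\ell=\ln(2/(\mu\delta))$. We may assume $\ell\le n$, since $T\le n$. By (1) and (4), $F(s_0)\ge e^{-\ell}$ except with probability $\delta/2$. Taking $\lambda=\sqrt{\ell/n}$ in Markov's inequality, we get
$$\Pr\big[T\ge C\sqrt{n\ell}\big]\le\delta/2+\exp\big(\theta\ell+64\ell/\theta+2\sqrt\ell-C\ell\big).$$
As $\ell\ge\ln2$, this is at most $\delta$ for a large absolute constant $C$. ∎

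### 4.4 Removing the Second Sample

*Proof of Theorem 3.1(b).* We maintain the following invariant at times $k=1,2,4,\dots$:

> The vector $(v_{\le k},y_{>k})$ has law $D_f$. The attacker holds $k$ spare blocks that are i.i.d. from $D_1$ and independent of this vector.

To establish it at $k=1$, output $y_1$ and keep $u_1$.

Given the invariant at $k<n$, let $I=\{k+1,\dots,\min(2k,n)\}$. Fix the blocks of $(v_{\le k},y_{>k})$ outside $I$. Let $f'$ be the resulting restriction of $f$, and let $\mu'$ be its mean. The fixed blocks have density $\mu'/\mu$ relative to their product law, so $\mathbb E[1/\mu']\le1/\mu$.

Conditionally on the fixed blocks, $y_I$ is a witness for $f'$, and the first $|I|$ spare blocks form an independent ordinary sample. Run Construction 4.3 on $u_I$, in dimension $|I|$. By Claim 4.4, $v_I$ has the same conditional law as $y_I$, and the $2|I|$ discards are fresh independent blocks. This restores the invariant at $2k$, or finishes the attack with $v\sim D_f$.

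The phases have sizes $1,2,\dots,2^{J-1}$ and a last size $n-2^J\le2^J$. By Cauchy–Schwarz,
$$1+\sum_I\sqrt{|I|}\le(1+\sqrt2)\,2^{J/2}+\sqrt{n-2^J}\le3\sqrt n .$$
By (1), the average budget is at most $3B$. The expected number of queries is at most $\sum_I9|I|^2/\mu\le9n^2/\mu$.

For the tail bound, put $\delta_j=\delta\,2^{j-J-2}$ for $0\le j\le J$. By (1) and part (a), except with probability $2\delta_j$, phase $j$ makes $O\big(\sqrt{2^j\ln(2/(\mu\delta_j^2))}\big)$ changes. The exceptional probabilities sum to at most $\delta$. The bounds sum to $O(\sqrt{n\ln(2/(\mu\delta))})$. ∎

For part (c), we use the fact that the attack can be run backward when the distribution is known.

**Claim 4.7 (Reversal).** *Given $v\leftarrow D_f$ and a sampler for $D$, one can generate $u$ such that $(u,v)$ has the joint law of the input and output of Construction 4.3. This takes at most $8n^2/\mu$ queries in expectation.*

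*Proof.* Start from $s_n=v$. For $i=n,\dots,1$, the state $s_i$ determines $G_i$. Draw $w_i,a_i'\leftarrow D_i$ and set $(a_i,u_i)\leftarrow\mathsf{Swap}(v_i,w_i)$. Let $P_i$ be $(a_i,a_i')$ in random order, which defines $s_{i-1}$.

Suppose $s_i\sim\pi_i$, and factor out $\Lambda(R_i)D_i(a)D_i(a')D_i(u)/\mu$. An accepted step has weight $W(a,u)$ in the forward direction and $W(u,a)$ in the backward direction. A rejected step has weight $G_i(a)-W(a,u)$ in both. So $(s_{i-1},u_i,s_i)$ has the same law in both directions. By induction and the Markov property, so does the whole trajectory. The query bound follows from Lemma 4.2 and (4). ∎

*Proof of Theorem 3.1(c).* Let $P_j$ be $(y_j,u_j)$ in random order, and let $\sigma$ record the location of $y$. Then $y=P^\sigma$ and $u=P^{\bar\sigma}$, where the bar denotes complement. Put $g(\tau)=f(P^\tau)$, and let $\mu'$ be the mean of $g$ on the uniform cube $\{0,1\}^n$. The first computation in Claim 4.4 shows that $\mathbb E[1/\mu']\le1/\mu$ and that, given $P$, the string $\sigma$ is uniform on $g^{-1}(1)$.

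Condition on $P$. The attacker can sample the uniform cube by itself. The string $\bar\sigma$ is a witness for $\tau\mapsto g(\bar\tau)$, which also has mean $\mu'$. Apply Claim 4.7 to move $\bar\sigma$ to a uniform string $\tau$.

Next, draw a fresh witness for $g$ by rejection sampling, and a fresh uniform string. Apply part (a) to move $\tau$ to a uniform $\tau'\in g^{-1}(1)$, and output $P^{\tau'}$.

The output has the same law as $P^\sigma=y$. Its distance from $u$ is at most $\mathsf{HD}(\bar\sigma,\tau)+\mathsf{HD}(\tau,\tau')$. Each term obeys the bounds of part (a) with $\mu'$ in place of $\mu$. The expected number of queries is at most $(8n^2+1+9n^2)/\mu'$. Averaging over $P$ and using (1) completes the proof. ∎

## 5 Fewer Samples Do Not Suffice

We prove the three parts of Theorem 3.3. In each we choose a random member of the family and bound the average success probability.

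*Proof of part 1.* Let the alphabet be $\{0,1,\dots,N\}$ with $N\ge1/\varepsilon$, and let $f$ indicate that some block is nonzero. Choose $s\in[N]$ uniformly. Each block equals $s$ with probability $1-(1-\mu)^{1/n}$, and equals $0$ otherwise.

With probability $(1-\mu)^{k+1}$, independently of $s$, the samples and the input are all zero. A nonzero output lies in $\{0,s\}^n$ for at most one $s$. On this event the attacker therefore succeeds with probability at most $1/N$. ∎

For part 2, the idea is that one sample does not tell the attacker where the randomness in the input ends.

*Proof of part 2.* Write $\mu=r/q$. On $\mathbb Z_q^n$, let $f$ indicate that the sum of the blocks lies in $\{0,\dots,r-1\}$. Choose $t\in[n]$ and $c\in\mathbb Z_q^n$ uniformly. Let $D_j$ be uniform for $j\le t$, and the point mass at $c_j$ for $j>t$. Every member has mean $\mu$.

Averaged over $c$, the attacker's sample $y$ is uniform on $\mathbb Z_q^n$, or on $f^{-1}(1)$ if it is a witness. Its law does not depend on $t$. The attacker's view $(y,u_{\le i})$ at step $i$ thus has the same law for all $t\ge i$. Let $p_i$ be the common probability that $v_i\ne u_i$. The case $t=n$ gives $\sum_ip_i\le b$.

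Success forces $v_{>t}=c_{>t}$. It therefore requires either $v_t\ne u_t$ or $f(v_{<t},u_t,c_{>t})=1$. The second event has probability $\mu$, since $u_t$ is uniform and independent of $(v_{<t},c)$. Averaging over $t$, the success probability is at most $\mu+\frac1n\sum_tp_t\le\mu+b/n$. ∎

Part 3 takes a majority of many such games. In each game, the random positions are sparse enough that a partial sample says little about where they end.

*Proof of part 3.* Put $\beta=1/\ln n$, $\eta=p\beta$ and $\ell=\lceil2\ln n/\eta\rceil\le n$. Let $K$ be the largest odd integer at most $n/\ell$. Form $K$ consecutive groups of $\ell$ bits, and let $f$ be the majority of their parities.

Independently in each group, choose *active* positions as follows. The first position is active. Before each further position, the group dies with probability $\eta$. Each position reached alive is active with probability $\beta$. Continue this process on imaginary positions past the end of the group, and call its last active position *final*. Except with probability $n(1-\eta)^\ell\le1/n$, all final positions are real.

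Active positions carry uniform bits, and all other positions carry uniformly chosen constants. Every member has mean $1/2$. Averaged over the constants, the witness $y$ is uniform on $f^{-1}(1)$ and independent of the active set. Given $y$ and that set, the differences $u_j\oplus y_j$ and $z_j\oplus y_j$ are independent fair bits at active positions and zero elsewhere.

Call the set of positions revealed in $z$ *sparse* if every window of $\lceil1/\eta\rceil$ positions contains at most $12\ln n$ of them. By the Chernoff bound, this has probability $1-o(1)$. Strengthen the attacker by telling it at the start which revealed positions are active, and at step $j$ whether $j$ is active.

Suppose the revealed set is sparse. We bound the probability that $j$ is final, given the view at step $j$. It is zero unless $j$ is active and all later revealed positions in its group are inactive. Given that $j$ is active, we have two bounds.

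- No later position is active with probability $\eta/(\eta+(1-\eta)\beta)\le p$.
- All later revealed positions are inactive with probability at least $(1-1/e)(1-\beta)^{12\ln n}=\Omega(1)$. Indeed, it suffices that the group dies within $\lceil1/\eta\rceil$ steps and that no revealed position in this window is activated.

So $j$ is final with conditional probability $O(p)$. Let $Z$ count the final positions that the attacker changes, and let $b$ be its largest average budget over the family. Then $\mathbb E[Z\mathbf 1_{\rm sparse}]=O(pb)$.

For group $s$, let $X_s$ be the parity obtained by using $v$ before its last real active position, $u$ at that position, and the constants after it. The bit of $u$ used here is fresh, so $X_1,\dots,X_K$ are independent fair bits. If the attack succeeds and all final positions are real, then $\sum_sX_s+Z>K/2$.

Since $K$ is odd, at most $0.2\sqrt K$ integers lie in $[K/2-0.1\sqrt K,\,K/2]$. Each has binomial probability at most $1/\sqrt K$. Hence $\Pr[\sum_sX_s\ge K/2-0.1\sqrt K]\le0.7$. Markov's inequality for $Z$ now gives
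$$0.9\le0.7+o(1)+O(pb/\sqrt K).$$
Therefore $b=\Omega(\sqrt K/p)=\Omega(\sqrt{n/p}/\ln n)$. ∎

## 6 Conclusion and Some Questions

An adversary needs very little data to exploit concentration in a product space. Once it has seen one naturally occurring failure, it needs at most one more sample, and for poisoning and evasion it needs none. Scarcity of data therefore protects a learner from these attacks only for as long as its failures go unobserved. We leave the following questions open.

**Choosing where to sample.** A witness and about $N$ extra blocks at random positions give budget $\widetilde\Theta(n/\sqrt N)$ at $\mu=1/2$. If the attacker chooses those positions adaptively, can $\widetilde O(\sqrt n)$ extra blocks give budget $\widetilde O(\sqrt n)$?

**The optimal constant.** The leading term of $B(n,\mu)$ is twice Marton's bound $\sqrt{n\ln(1/\mu)/2}$ for a known distribution [Mar86]. What is the best constant for an online attacker with two samples?

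## References

[AKW14] P. Azar, R. Kleinberg, S. M. Weinberg. Prophet inequalities with limited information. *SODA*, 2014.

[AVLR21] S. Agrawal, D. Vats, K. Łatuszyński, G. O. Roberts. Optimal scaling of MCMC beyond Metropolis. arXiv:2104.02020, 2021.

[BEMN25] S. Beigi, O. Etesami, M. Mahmoody, A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. *ISAAC*, 2025. arXiv:2509.21502.

[EMM20] O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. *SODA*, 2020. arXiv:1907.05401.

[Gil98] D. Gillman. A Chernoff bound for random walks on expander graphs. *SIAM Journal on Computing*, 1998.

[GJMM20] S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody. Adversarially robust learning could leverage computational hardness. *ALT*, 2020.

[GLR17] F. B. Gonçalves, K. Łatuszyński, G. O. Roberts. Barker's algorithm for Bayesian inference with intractable likelihoods. *Brazilian Journal of Probability and Statistics*, 2017.

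[Mar86] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

[MDM19] S. Mahloujifar, D. I. Diochnos, M. Mahmoody. The curse of concentration in robust learning: evasion and poisoning attacks from concentration of measure. *AAAI*, 2019.

[MM19] S. Mahloujifar, M. Mahmoody. Can adversarially robust learning leverage computational hardness? *ALT*, 2019. arXiv:1810.01407.

[MP05] E. Mossel, Y. Peres. New coins from old: computing with unknown bias. *Combinatorica*, 2005.

[Nea03] R. M. Neal. Markov chain sampling for non-linear state space models using embedded hidden Markov models. arXiv:math/0305039, 2003.

[RWW20] A. Rubinstein, J. Z. Wang, S. M. Weinberg. Optimal single-choice prophet inequalities from samples. *ITCS*, 2020.

[SZ20] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

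[VAR22] V. Q. Vo, E. Abbasnejad, D. C. Ranasinghe. Query efficient decision based sparse attacks against black-box deep learning models. *ICLR*, 2022.
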